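# Complements in the Distributionally Robust Random Utility Model Form a Bipartite Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which substitution patterns can arise in the distributionally robust random utility model (DRO-RUM), whose social surplus is maximized over a $\phi$-divergence ball around a nominal shock distribution. We obtain three results. First, for any smooth divergence and positive radius, we characterize exactly the substitution matrices that regular nominal distributions produce at a given utility vector. This set depends on neither the divergence nor the radius. Second, in every DRO-RUM with finite surplus, and in every limit of such models, the graph of complementary pairs is bipartite wherever the substitution matrix exists. Third, when the uncertainty set is an intersection of $k$ balls with a common center, mixtures and their limits generate exactly the matrices with zero row sums and factor width at most $k+2$. With one ball, total complementarity is therefore at most one quarter of total substitution, and this is sharp for three or more alternatives. With four or more alternatives, even mixtures of DRO-RUMs cannot approximate all semiparametric choice models.

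**Keywords:** Discrete choice, Complementarity, Distributionally robust optimization, Factor width.

## 1 Introduction

In an additive random utility model (RUM), all alternatives are substitutes: making one more attractive never raises the probability of choosing another. Semiparametric choice models (SCMs) replace the shock distribution by a set of distributions and select the one with the largest expected maximum utility. If this set is arbitrary, no restriction on substitution survives beyond convexity. Feng, Li and Wang (2015) show that every convex, monotone surplus function that commutes with adding a constant arises in this way.

The DRO-RUM of Melo, Müller and Schlotter (2023) lies between these two cases. Its set of distributions is a divergence ball. The analyst chooses the center, the divergence and the radius, and the first two choices are infinite dimensional. Those authors show that choice probabilities are the gradient of the robust surplus, and they point to flexible substitution as an attraction of the model.

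We ask how flexible it is. Complements do occur, already for a probit center, but they obey restrictions that no choice of center, divergence or radius can remove. For example, three alternatives can never be pairwise complements.

### 1.1 Contributions

Write $S_{ij}=\partial p_i/\partial u_j$ for the response of choice probabilities to utilities. Distinct alternatives $i$ and $j$ are *complements* if $S_{ij}>0$.

Our first contribution describes the possible matrices exactly (Theorem 1). Fix a smooth divergence and a positive radius. A symmetric matrix $S$ with zero row sums is produced by some regular nominal distribution if and only if there are positive probabilities $q_j$ and real numbers $y_j$ with

$$S_{ij}<B_{ij}(q,y):=q_iq_j\sum_l q_l\,(y_l-y_i)(y_j-y_l)\qquad\text{for all }i\ne j. \tag{1}$$

Thus the alternatives are placed on a line, and complementarity between two of them comes from those lying in between. The possible graphs of complements are exactly the bipartite graphs that are not complete bipartite.

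Second, bipartiteness requires no regularity of the divergence or the center, and it survives pointwise limits of surplus functions (Theorem 2). This does not follow from (1), because Hessians need not converge and the set described by (1) is not convex in general. We use the Borsuk–Ulam theorem to obtain a version of the restriction that involves no derivatives.

Third, we allow heterogeneous populations and $k$ divergence constraints with a common center. The substitution matrices of mixtures and their limits are exactly the sums of matrices $ww^T$, where $w$ sums to zero and has at most $k+2$ nonzero entries (Theorem 3). This gives a sharp bound on the amount of complementarity, and an explicit SCM with four alternatives whose choice probabilities no mixture of DRO-RUMs matches with uniform error below $1/32$.

### 1.2 Related literature

The closest papers are Melo, Müller and Schlotter (2023), which supplies the model, its dual program and its gradient formula, and Feng, Li and Wang (2015). The latter shows that the SCMs introduced by Natarajan, Song and Teo (2009) coincide with representative agent models and can exhibit complementarity. Melo (2026) uses divergence balls in rational inattention. To our knowledge, the substitution patterns generated by divergence balls have not been characterized.

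A second strand studies complements in perturbed utility and inverse demand models (Allen and Rehbeck, 2020; Fosgerau, Monardo and de Palma, 2024; Monardo, Fosgerau and de Palma, 2026). Sun and Yang (2006) assume that goods form two groups with complementarity only across groups. Here that structure is a conclusion, and the groups can change with the utility vector.

We borrow several ideas. The rank-one correction in Lemma 1 is analogous to the effect of a budget constraint in Houthakker (1960). Passing from graphs to antipodal maps follows Lovász (1978); see Matoušek (2003). The lattice argument is that of Topkis (1978). Describing demand by the directions in which it jumps follows Baldwin and Klemperer (2019), and our count of their entries is in the spirit of Dubins (1962). Factor width is due to Boman et al. (2005).

Section 2 sets up the model. Section 3 treats regular DRO-RUMs, and Section 4 treats general models, limits and mixtures. Section 5 gives examples, and Section 6 concludes.

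**Notation.** The vector of ones is $\mathbf 1$ and the unit vectors are $e_j$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Coordinatewise maximum and minimum are $\vee$ and $\wedge$, and $x_\pm=\max\{\pm x,0\}$. The convex conjugate of $\phi$ is $\phi^*$.

## 2 The Model

The alternatives are $\mathcal J=\{0,\dots,J\}$, and $n=J+1\ge2$. The shock vector $\varepsilon$ has a nominal distribution $F$ with finite means. For $u\in\mathbb R^n$, let

$$H(u,\varepsilon)=\max_{j\in\mathcal J}\{u_j+\varepsilon_j\},$$

and let $I$ be the maximizing alternative. Expectations are taken under $F$ unless stated otherwise.

Let $\Phi$ be the class of closed convex functions $\phi:\mathbb R\to[0,\infty]$ that vanish at $1$, are finite at $0$ and near $1$, and are infinite on $(-\infty,0)$. Given $k\ge1$, functions $\phi_r\in\Phi$ and radii $\rho_r\ge0$, define

$$W(u)=\sup\big\{\mathbb E[L\,H(u,\varepsilon)]:\ L\ge0,\ \mathbb EL=1,\ \mathbb E\phi_r(L)\le\rho_r\ \text{for } r=1,\dots,k\big\}. \tag{2}$$

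Here $L$ ranges over likelihood ratios for which $LH$ is integrable. If $W$ is finite, we call it a *$k$-ball model*. The DRO-RUM is the case $k=1$, in which we drop the index $r$.

The function $W$ is convex and monotone, and $W(u+c\mathbf 1)=W(u)+c$. It is therefore 1-Lipschitz for $\|\cdot\|$, so pointwise convergence of such functions is locally uniform. The choice probabilities are $p(u)=\nabla W(u)$.

**Definition 1.** A symmetric matrix $S$ is the *substitution matrix* of $W$ at $u$ if

$$W(u+h)=W(u)+p(u)\cdot h+\tfrac12h^TSh+o(|h|^2).$$

Its *complementarity graph* has vertex set $\mathcal J$ and joins $i\neq j$ when $S_{ij}>0$.

By Alexandrov's theorem, $S$ exists almost everywhere. It is positive semidefinite and satisfies $S\mathbf 1=0$.

A graph is *complete bipartite* if its edges are exactly the pairs across a partition of $\mathcal J$ into two nonempty sets $A,A'$. Convexity alone excludes such complementarity graphs, since they would give $\mathbf 1_A^TS\mathbf 1_A=-\mathbf 1_A^TS\mathbf 1_{A'}<0$.

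## 3 Substitution in a Regular DRO-RUM

In this section $k=1$, $\rho>0$ and $\psi=\phi^*$. The dual objective is

$$\Psi(u,\lambda,\mu)=\lambda\rho+\mu+\lambda\,\mathbb E\psi(X),\qquad X=\frac{H(u,\varepsilon)-\mu}{\lambda},\quad\lambda>0.$$

It is convex in $(\lambda,\mu)$, and Fenchel's inequality gives $W\le\Psi$.

**Assumption 1 (smooth divergence).** The function $\phi$ is finite on $[0,\infty)$, and $\psi$ is finite and twice continuously differentiable on $\mathbb R$ with $\psi''>0$.

Under this assumption $\phi$ is strictly convex and $\phi(t)/t\to\infty$. Moreover, $\psi'$ is an increasing bijection onto $(0,\infty)$, $\psi'(0)=1$, and $\phi(\psi'(x))=x\psi'(x)-\psi(x)$. The leading case is the Kullback–Leibler (KL) divergence, with $\phi(t)=t\log t-t+1$ and $\psi(x)=e^x-1$.

**Assumption 2 (regularity at $u$).** The distribution $F$ has a positive continuous density $f$, and $\Psi(u,\cdot,\cdot)$ has a minimizer $(\lambda^\star,\mu^\star)$ with $\lambda^\star>0$. For some $C$, all parameters near $(u,\lambda^\star,\mu^\star)$ and all $\varepsilon$,

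$$f(\varepsilon)\big(1+|\psi(X)|+\psi'(X)+\psi''(X)\big)\le C(1+\|\varepsilon\|)^{-n-3}.$$

### 3.1 The substitution matrix

Evaluate $X$ at the minimizer. Let $Q$ be the probability measure proportional to $\psi''(X)\,dF$, and set

$$d=\frac{\mathbb E\psi''(X)}{\lambda^\star},\quad \hat q_j=Q(I=j),\quad \sigma^2=\operatorname{Var}_QX,\quad z_j=\frac{\mathbb E_Q[X\mid I=j]-\mathbb E_QX}{\sigma}. \tag{3}$$

Then $\sum_j\hat q_jz_j=0$ and $\sum_j\hat q_jz_j^2\le1$. For $i\ne j$, let $t_{ij}=t_{ji}>0$ be the integral of $\psi'(X)f$ over the tie set $\{u_i+\varepsilon_i=u_j+\varepsilon_j=H\}$, with respect to $\prod_{l\ne i}d\varepsilon_l$.

**Lemma 1.** *Under Assumptions 1 and 2, $W$ is twice continuously differentiable near $u$, and*

$$p_j=\mathbb E[\psi'(X)1_{I=j}],\qquad S_{ij}=-t_{ij}-d\,\hat q_i\hat q_j(1+z_iz_j)\quad(i\ne j). \tag{4}$$

*Furthermore, $\partial p_j/\partial\rho=\hat q_jz_j/\sigma$.*

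*Proof.* By dominated convergence,

$$\Psi_{u_j}=\mathbb E[\psi'(X)1_{I=j}],\qquad\Psi_\mu=1-\mathbb E\psi'(X),\qquad\Psi_\lambda=\rho-\mathbb E\phi(\psi'(X)). \tag{5}$$

The first expression is an integral over the region where $\varepsilon_i\le\varepsilon_j+u_j-u_i$ for all $i\ne j$. Its derivative in $u_i$ is therefore $-t_{ij}$. Derivatives in $\lambda$ and $\mu$ pass under the integral. The derivative in $u_j$ follows because (5) is unchanged when one constant is added to $\mu$ and to all utilities. By Assumption 2, all these derivatives are continuous.

The resulting second differential of $\Psi$, in the direction $(h,a,b)$ for $(u,\mu,\lambda)$, is

$$\sum_{i<j}t_{ij}(h_i-h_j)^2+d\,\mathbb E_Q(h_I-a-bX)^2. \tag{6}$$

Since $\sigma>0$, its restriction to $(a,b)$ is positive definite. The implicit function theorem gives a continuously differentiable solution of $\Psi_\mu=\Psi_\lambda=0$ for nearby $(u,\rho)$. At this solution, $L=\psi'(X)$ is feasible and $\mathbb E[LH]=\Psi$. Hence $W=\Psi$ and $p_j=\Psi_{u_j}$ there.

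It follows that $h^TSh$ is the minimum of (6) over $(a,b)$, which equals

$$\sum_{i<j}t_{ij}(h_i-h_j)^2+d\Big[\operatorname{Var}_Q(h_I)-\Big(\sum_j\hat q_jz_jh_j\Big)^2\Big].$$

This proves (4). Finally, differentiating the first-order conditions in $\rho$ gives $\dot\mu=-\dot\lambda\,\mathbb E_QX$ and $d\sigma^2\dot\lambda=-1$. Thus $\dot p_j=-d\,\mathbb E_Q[(\dot\mu+X\dot\lambda)1_{I=j}]=\hat q_jz_j/\sigma$. ∎

By (4), complements must satisfy $z_iz_j<-1$. In every complementary pair, therefore, one alternative gains market share when the radius grows and the other loses it.

### 3.2 An exact characterization

**Theorem 1.** *Fix $\phi$ satisfying Assumption 1, a radius $\rho>0$ and a vector $u$. For a symmetric matrix $S$ with $S\mathbf 1=0$, the following are equivalent.*

*(i) $S=\nabla^2W(u)$ for some $F$ satisfying Assumption 2 at $u$.*

*(ii) Inequality (1) holds for some positive probability vector $q$ and some $y\in\mathbb R^n$.*

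*Given (ii), $F$ can be chosen so that also $p(u)=q$. For the KL divergence, (i) implies (ii) with $q=p(u)$.*

*Proof.* Adding a constant to $y$ does not change $B(q,y)$. If $\sum_lq_ly_l=0$, then

$$B_{ij}(q,y)=-q_iq_j\Big(\sum_lq_ly_l^2+y_iy_j\Big). \tag{7}$$

Given (i), take $q=\hat q$ and $y=\sqrt d\,z$. Then (4) and (7) give (1). For KL we have $\psi''=\psi'$, so $\hat q=p(u)$.

Now assume (ii). Translating $F$, we may take $u=0$. Center $y$ under $q$, and choose $\eta>0$ so small that $d_0=\sum_lq_ly_l^2+\eta^2$ satisfies

$$S_{ij}<-q_iq_j(d_0+y_iy_j)\qquad(i\ne j). \tag{8}$$

We first construct the law of $(I,X)$, then realize it by a density with small tie terms, and finally raise the tie terms to the required values.

*Step 1: a discrete law.* Define

$$\Gamma(j,x)=\big(1,\ \phi(\psi'(x)),\ \psi'(x)e_j\big)\in\mathbb R^{n+2}.$$

Call a measure $\pi$ on $\mathcal J\times\mathbb R$ *balanced* if $\int\Gamma\,d\pi=(1,\rho,q)$. By (5), a balanced law of $(I,X)$ gives the first-order conditions and $p=q$.

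The vectors $\hat q$ and $z$ in (3) depend continuously on the moments

$$\int 1_{I=j}\,x^r\psi''(x)\,d\pi,\qquad j\in\mathcal J,\quad r=0,1,2, \tag{9}$$

as long as $\sigma$ and all $\hat q_j$ are positive. For now we also allow an atom at $(0,-\infty)$, with $\Gamma=(1,\phi(0),0)$ and no contribution to (9).

For $x>0$ and small $s\ge0$, put $x_j^\pm=x+s(y_j\pm\eta)$. Place mass $q_j/(2\psi'(x_j^\pm))$ at each $(j,x_j^\pm)$. These masses sum to less than one, and we place the remainder at $(0,-\infty)$. Every coordinate of the balance condition then holds except possibly the second.

At $s=0$, the second coordinate equals

$$\phi(0)+\frac{\phi(\ell)-\phi(0)}{\ell},\qquad\ell=\psi'(x).$$

This increases strictly from $0$ to $\infty$ as $x$ runs over $(0,\infty)$, so it equals $\rho$ at some $x_0>0$. By the intermediate value theorem, for small $s$ there is $x(s)\to x_0$ that makes the law balanced.

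As $s\downarrow0$, the $Q$-weight of $(j,x_j^\pm)$ tends to $q_j/2$. Standardizing $X$ removes its location $x(s)$ and its scale $s$. Hence $\hat q\to q$ and $z\to y/\sqrt{d_0}$. By (8), we can fix $s>0$ such that

$$S_{ij}<-d_0\,\hat q_i\hat q_j(1+z_iz_j)\qquad(i\ne j). \tag{10}$$

The values of $\Gamma$ at these $2n+1$ atoms span $\mathbb R^{n+2}$. Indeed, suppose that $a+b\phi(\ell)+c_j\ell=0$ at every atom $(j,x)$, where $\ell=\psi'(x)$. Alternative $0$ has three distinct values of $\ell$, including $\ell=0$. Strict convexity gives $a=b=c_0=0$, and then every $c_j$ vanishes.

*Step 2: a density.* The derivative of $\phi(\psi'(x))$ is $x\psi''(x)$, so

$$\int_{-\infty}^0|x|\psi''(x)\,dx=\phi(0)<\infty.$$

There is therefore a sequence $M_m\to\infty$ with $M_m^2\psi''(-M_m)\to0$. Move the atom at $(0,-\infty)$ to $(0,-M_m)$. This changes its value of $\Gamma$ and the moments (9) by $o(1)$.

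Represent each atom $(j,x)$ by the shock vector $(x-1)\mathbf 1+e_j$, at which $(I,H)=(j,x)$. Replace this point by a continuous probability density supported within distance $1/4$ of it. Take the support so small that the integrals of $\Gamma(I,H)$ and of the functions in (9) change by at most $1/m$.

To the weighted sum of these densities add $f_0/m$, where

$$f_0(\varepsilon)=e^{-\|\varepsilon\|}\Big/\max_{|x|\le2\|\varepsilon\|+2}\big(1+|\psi(x)|+\psi'(x)+\psi''(x)\big).$$

By the spanning property, the $2n+1$ weights can be corrected by $o(1)$ so that the law of $(I,H)$ is exactly balanced. For large $m$ the weights remain positive, and we obtain a positive continuous probability density.

Now multiply the shocks by $\lambda=\mathbb E\psi''(H)/d_0$, a number that converges to a positive limit. In the rescaled model, $(\lambda,0)$ satisfies the first-order conditions and hence minimizes $\Psi$. Assumption 2 holds by the choice of $f_0$, and we have $p(0)=q$ and $d=d_0$.

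Only $f_0/m$ contributes to the tie terms, so $t_{ij}\to0$. By (4) and (10), for large $m$ the substitution matrix $S'$ satisfies $S'_{ij}>S_{ij}$ for all $i\ne j$. Fix such an $m$ and call the density $f$.

*Step 3: the tie terms.* Let $\beta$ be a continuous probability density supported in $[0,1]$. For each $i<j$, add to $f$ the function

$$\omega_{ij}(|\varepsilon_i-\varepsilon_j|)\;\beta(\varepsilon_i\vee\varepsilon_j)\prod_{l\ne i,j}\beta(\varepsilon_l+2),$$

where $\omega_{ij}$ is continuous on $[0,\infty)$, vanishes on $[1,\infty)$ and has integral zero.

On the support of this function the winner is $i$ or $j$, and integrating out the other of these two shocks gives zero. The law of $(I,H)$ is therefore unchanged. The only tie term affected is $t_{ij}$, which rises by

$$\omega_{ij}(0)\int\beta(t)\psi'(t/\lambda)\,dt.$$

Choose $\omega_{ij}(0)>0$ so that this increase equals $S'_{ij}-S_{ij}$. By making the peak at zero narrow, we can make the negative part of $\omega_{ij}$ uniformly as small as we wish. The perturbations are supported in a fixed compact set, so the density stays positive and Assumption 2 still holds. By (4), the new substitution matrix is $S$. ∎

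For KL, the theorem characterizes the attainable pairs $(p,S)$, and the answer does not involve $\rho$. Thus, when $F$ is unknown, choice probabilities and their derivatives at one point cannot distinguish between positive radii.

**Corollary 1.** *Fix $\phi$, $\rho$ and $u$ as in Theorem 1. A graph on $\mathcal J$ is the complementarity graph for some $F$ satisfying Assumption 2 if and only if it is bipartite and not complete bipartite.*

*Proof.* Complements have $z_iz_j<0$, so the graph is bipartite. Complete bipartite graphs were excluded in Section 2.

Conversely, choose a bipartition into nonempty sets $A,A'$ and a nonadjacent pair $a\in A$, $a'\in A'$. Put $y_a=-1$ and $y_{a'}=1$. Put $y=-2$ on the rest of $A$ and $y=2$ on the rest of $A'$. As $q\to(e_a+e_{a'})/2$,

$$B_{ij}(q,y)/(q_iq_j)\to-1-y_iy_j,$$

which is at least $1$ on every edge. Fix a positive $q$ with $B_{ij}>0$ on all edges. Choose $0<S_{ij}<B_{ij}$ on edges and $S_{ij}<\min\{0,B_{ij}\}$ on the other pairs, and apply Theorem 1. ∎

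## 4 Empirical Content without Regularity

We now drop Assumptions 1 and 2. Let $\mathcal D_k$ be the closure of the set of $k$-ball models under pointwise convergence, and let $\mathcal C_k$ be its closed convex hull. The class $\mathcal C_k$ describes populations whose members have different centers, divergences and radii.

### 4.1 Polyhedral models

A *polyhedral model* has finitely many states $g$, with probabilities $\pi_g>0$ and shocks $\varepsilon^g$. Its divergence functions $\hat\phi_r$ vanish at $1$ and are convex and piecewise linear on a compact interval $T\subset[0,\infty)$ containing $1$. Its surplus is

$$\hat W(u)=\max\Big\{\sum_g\pi_g\ell_gH(u,\varepsilon^g):\ \ell_g\in T,\ \sum_g\pi_g\ell_g=1,\ \sum_g\pi_g\hat\phi_r(\ell_g)\le\rho_r\ (r\le k)\Big\}. \tag{11}$$

**Lemma 2.** *Every $W\in\mathcal D_k$ is a pointwise limit of polyhedral models with $k$ divergence constraints.*

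*Proof.* By the common Lipschitz bound, it suffices to approximate a $k$-ball model within $\delta$ at finitely many points $u^a$. Choose feasible $L^a$ with $\mathbb E[L^aH(u^a,\varepsilon)]>W(u^a)-\delta$.

We may take each $L^a$ bounded. To see this, replace an unbounded $L$ by

$$1+\min\{(L-1)_+,N\}-c_N(L-1)_-,$$

where $c_N\uparrow1$ makes the mean equal to one. This function lies between $1$ and $L$, so it is feasible. Its objective value converges by dominated convergence.

Take increasing finite partitions that generate the Borel sets, and denote conditional expectations by bars. By Jensen's inequality, $\bar L^a$ is feasible. By martingale convergence, a sufficiently fine partition gives

$$\mathbb E[\bar L^aH(u^a,\bar\varepsilon)]>W(u^a)-\delta\quad\text{for all }a.$$

Use its cells of positive probability as states, with shocks $\bar\varepsilon$. Let $\hat\phi_r$ interpolate $\phi_r$ linearly at $1$ and at the values of the $\bar L^a$, and let $T$ be the convex hull of these points. Then $\hat W(u^a)>W(u^a)-\delta$. Conversely, $\hat\phi_r\ge\phi_r$ on $T$ and $H(u,\bar\varepsilon)\le\overline{H(u,\varepsilon)}$, so $\hat W\le W$. ∎

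### 4.2 A topological restriction

The Borsuk–Ulam theorem states that a continuous map from the sphere $\mathbb S^k$ to $\mathbb R^k$ takes the same value at some pair of antipodal points. We apply it to the Lagrange multipliers of the divergence constraints. Define

$$\Delta_W(u,u')=W(u\vee u')+W(u\wedge u')-W(u)-W(u').$$

**Theorem 2.** *Let $W\in\mathcal D_k$.*

*(i) For every continuous $\gamma:\mathbb S^k\to\mathbb R^n$, there is $\xi$ with $\Delta_W(\gamma(\xi),\gamma(-\xi))\le0$.*

*(ii) Wherever $W$ has a substitution matrix, no $k+2$ alternatives are pairwise complements.*

*(iii) If $k=1$, the complementarity graph is bipartite at every such point.*

*Proof.* (i) The property is preserved by locally uniform limits, so we may assume that $W$ is polyhedral. For $\lambda\in\mathbb R^k_+$, put

$$\chi_\lambda(s)=\max_{\ell\in T}\Big\{s\ell-\sum_r\lambda_r\hat\phi_r(\ell)\Big\},$$

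$$\Omega(u,\lambda)=\lambda\cdot\rho+\min_\mu\Big\{\mu+\sum_g\pi_g\chi_\lambda\big(H(u,\varepsilon^g)-\mu\big)\Big\}.$$

By linear programming duality, $\Omega$ is the value of (11) when the divergence constraints are moved into the objective with multipliers $\lambda$, and $W(u)=\min_{\lambda\ge0}\Omega(u,\lambda)$. In particular, $\Omega$ is continuous, convex in $\lambda$ and 1-Lipschitz in $u$.

We claim that $\Omega(\cdot,\lambda)$ is submodular. Take $u,u'$ with minimizers $\mu,\mu'$, and let $H,H'$ be their maximal utilities in a given state. The maximal utility at $u\vee u'$ is $H\vee H'$, and at $u\wedge u'$ it is at most $H\wedge H'$. Convexity of $\chi_\lambda$ gives

$$\chi_\lambda\big((H\vee H')-(\mu\vee\mu')\big)+\chi_\lambda\big((H\wedge H')-(\mu\wedge\mu')\big)\le\chi_\lambda(H-\mu)+\chi_\lambda(H'-\mu').$$

Since $\chi_\lambda$ is nondecreasing, using $\mu\vee\mu'$ at $u\vee u'$ and $\mu\wedge\mu'$ at $u\wedge u'$ proves the claim.

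For $\delta>0$, let

$$W_\delta(u)=\min_{\lambda\ge0}\big\{\Omega(u,\lambda)+\delta|\lambda|^2\big\}.$$

The minimizer $\lambda_\delta(u)$ is unique and satisfies $\delta|\lambda_\delta(u)|^2\le\Omega(u,0)-W(u)$. It is therefore continuous in $u$.

By Borsuk–Ulam, $\lambda_\delta$ takes the same value at $u=\gamma(\xi)$ and $u'=\gamma(-\xi)$ for some $\xi$. Using this multiplier also at $u\vee u'$ and $u\wedge u'$, submodularity gives $\Delta_{W_\delta}(u,u')\le0$. Since $W_\delta\to W$ locally uniformly as $\delta\downarrow0$, part (i) follows.

(ii) Let $S$ be the substitution matrix at $u$. If $a,b\ge0$ have disjoint supports, then

$$\Delta_W(u+ta,u+tb)=t^2a^TSb+o(t^2)$$

as $t\downarrow0$, uniformly for bounded $a,b$. By (i) and compactness, there can be no continuous map $a:\mathbb S^k\to\mathbb R^n_+$ such that, for every $\xi$,

$$a(\xi)\text{ and }a(-\xi)\text{ have disjoint supports, and }\ a(\xi)^TS\,a(-\xi)>0. \tag{12}$$

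Suppose that $k+2$ alternatives are pairwise complements. The unit vectors supported on them with zero sum form a $k$-sphere. On this sphere $a(\xi)=\xi_+$ satisfies (12), a contradiction.

(iii) Suppose that the graph has a cycle $j_0,\dots,j_{m-1}$ of odd length, with indices read modulo $m$. Identify $\mathbb S^1$ with $\mathbb R/2m\mathbb Z$, so that the antipode of $\tau$ is $\tau+m$.

Define $a$ on each interval $[s-\frac12,s+\frac12]$, $s\in\mathbb Z$, as follows. If $s$ is even, let $a=e_{j_s}$. If $s$ is odd, let $a$ move linearly from $e_{j_{s-1}}$ to $e_{j_{s+1}}$. This map is continuous. Because $m$ is odd, for $\tau$ in this interval one of $a(\tau),a(\tau+m)$ is $e_{j_s}$, and the other is a convex combination of $e_{j_{s-1}}$ and $e_{j_{s+1}}$. Thus (12) holds, a contradiction. ∎

Together with Corollary 1, this shows that nonsmooth divergences, irregular centers and limits add no new complementarity graphs. A KL ball of any fixed positive radius already produces all of them.

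### 4.3 Heterogeneous populations

Mixing can destroy bipartiteness, but it preserves a different restriction. Let $\mathcal K_m$ be the set of finite sums of matrices $ww^T$, where $\mathbf 1\cdot w=0$ and $w$ has at most $m$ nonzero entries. These are the matrices with zero row sums and *factor width* at most $m$. The cone $\mathcal K_m$ is closed, because it is generated by a compact set of matrices with trace one.

The substitution matrices of RUMs lie in $\mathcal K_2$. At the other extreme, $\mathcal K_n$ consists of all positive semidefinite matrices with zero row sums.

**Theorem 3.** *A matrix is the substitution matrix of some $W\in\mathcal C_k$ at some point if and only if it belongs to $\mathcal K_{k+2}$. Every generator $ww^T$ of $\mathcal K_{k+2}$ is attained within $\mathcal D_k$.*

*Proof. Necessity.* We show that every $W\in\mathcal C_k$ satisfies

$$\int W\,\nabla^2\zeta\,du\in\mathcal K_{k+2}\quad\text{for all smooth, compactly supported }\zeta\ge0. \tag{13}$$

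This suffices. If a fixed probability density $\zeta$ is rescaled to concentrate at a point with substitution matrix $S$, the integral converges to $S$.

Property (13) is preserved by mixtures and limits, so we may assume that $W$ is polyhedral. Then

$$W(u)=\max_{x\in P}\sum_{g,j}x_{gj}(u_j+\varepsilon^g_j),$$

where $P$ is the polytope of arrays $x\ge0$ for which $\ell_g=\sum_jx_{gj}/\pi_g$ is feasible in (11).

We claim that the direction $\xi$ of any edge of $P$ has at most $k+2$ nonzero entries. Choose $x$ in the relative interior of the edge so that each $\ell_g$ that varies along the edge avoids the breakpoints of the $\hat\phi_r$ and the endpoints of $T$. Then $x_{gj}>0$ whenever $\xi_{gj}\ne0$. Since an edge is a face, any $\xi'$ with $x\pm t\xi'\in P$ for small $t$ is a multiple of $\xi$. There are two cases.

- Suppose that some state $g$ has two nonzero entries $\xi_{gi},\xi_{gj}$. Transferring mass between them changes no $\ell_g$, so it gives such a $\xi'$. Hence $\xi$ has exactly two nonzero entries.
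- Otherwise, $\ell_g$ varies along the edge in every state that meets the support of $\xi$. The $k+1$ constraint functions in (11) are then affine near $x$ in the coordinates of this support. Every vector in the common kernel of their linear parts is such a $\xi'$. Hence $|\operatorname{supp}\xi|-(k+1)\le1$.

This proves the claim.

The function $W$ is convex and piecewise affine. If $w$ denotes the jump of its gradient across a wall between two pieces, integration by parts gives

$$\int W\,\nabla^2\zeta\,du=\sum_{\text{walls}}\frac{ww^T}{|w|}\int_{\text{wall}}\zeta.$$

At a relative interior point of a wall, the subdifferential of $W$ is a segment with direction $w$. It is also the image of the optimal face of $P$ under $x\mapsto(\sum_gx_{gj})_j$. The edge directions of a face span its direction space, so $w$ is a multiple of the image of an edge direction. Thus $w$ has at most $k+2$ nonzero entries. It also sums to zero, and (13) follows.

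*Sufficiency.* Multiplying all shocks by $c>0$ divides the substitution matrix at $u=0$ by $c$. Since we can also average models, it suffices to attain a positive multiple of each nonzero generator $ww^T$ at $u=0$ within $\mathcal D_k$. The zero matrix comes from a deterministic shock with a unique largest entry.

Let $A$ be the support of $w$ and $m=|A|$. If $A=\{i,j\}$, use a KL ball of radius zero, with $\varepsilon_i$ uniform on $[-1,1]$, $\varepsilon_j=0$ and all other shocks equal to $-2$. Its substitution matrix is $\frac12(e_i-e_j)(e_i-e_j)^T$.

Now let $m\ge3$. Constraints can be repeated, so assume $k=m-2$, and work in $\mathbb R^A$. The hyperplane $w^\perp$ is not of the form $\{x_i=x_j\}$, so it contains a vector with distinct coordinates. Order $A$ by these coordinates. Near this vector, choose strictly increasing vectors $\beta^1,\dots,\beta^k$ that together with $\mathbf 1$ form a basis of $w^\perp$.

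Choose also a positive, strictly increasing probability vector $\bar p$. For each $r$, take a convex piecewise linear function on $[0,\infty)$ that has slope $\beta^r_j$ near $m\bar p_j$ for every $j\in A$. Subtract a supporting affine function at $1$ to obtain $\phi_r\in\Phi$. For a large parameter $M$, add $(t-1)^2/(mM)$ to $\phi_1(t)$.

The nominal distribution has $m$ equally likely states, indexed by $A$. A distribution $p$ on these states has divergences $m^{-1}\sum_j\phi_r(mp_j)$. Choose the radii so that all constraints bind at $\bar p$, and set

$$s_1(p)=\beta^1\cdot(p-\bar p)+\frac{|p|^2-|\bar p|^2}{M},\qquad s_r(p)=\beta^r\cdot(p-\bar p)\quad(r\ge2).$$

By convexity, every feasible $p$ has all $s_r(p)\le0$. The converse holds in a neighborhood of $\bar p$ that does not depend on $M$.

Let $b=M\sum_r\beta^r+2\bar p$. In state $j$, give alternative $j$ the shock $b_j-b\cdot\bar p$, and give all other alternatives that shock minus one. For $\|u\|<1/2$, the surplus $W_M(u)$ is the maximum over feasible $p$ of

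$$u\cdot p+b\cdot(p-\bar p)=u\cdot p-|p-\bar p|^2+M\sum_rs_r(p).$$

Since $\bar p$ is feasible, maximizers have $s_r=O(1/M)$ for every $r$. Their accumulation points therefore lie on the line $\bar p+\mathbb Rw$, and

$$\limsup_{M\to\infty}W_M(u)\le\max_t\big\{u\cdot(\bar p+tw)-t^2|w|^2\big\}=u\cdot\bar p+\frac{(w\cdot u)^2}{4|w|^2}. \tag{14}$$

For small $u$, the maximizing point $p^\star=\bar p+tw$ is interior to the neighborhood above. Choose $v$ orthogonal to $\mathbf 1,\beta^2,\dots,\beta^k$ with $\beta^1\cdot v=1$. Then $s_1(p^\star+\tau v)=\tau+O(1/M)$, so some $\tau_M\to0$ makes all $s_r$ vanish. These feasible points show that $W_M(u)$ converges to the right side of (14).

By the common Lipschitz bound, a subsequence of $W_M$ converges on all of $\mathbb R^n$. The limit lies in $\mathcal D_k$ and has substitution matrix $ww^T/(2|w|^2)$ at zero. ∎

Each additional ball thus lets exactly one more alternative take part in an elementary shift of demand. A matrix $ww^T$ with full support is a sum only of multiples of itself within the positive semidefinite cone. Hence $\mathcal C_k$ reproduces all substitution matrices of SCMs if and only if $k\ge n-2$. When $n\ge k+2$, the generator with $k+1$ entries equal to $1$ and one entry equal to $-(k+1)$ shows that Theorem 2(ii) is sharp.

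Define total complementarity and total substitution by

$$\operatorname{Com}(S)=\sum_{i<j}(S_{ij})_+,\qquad\operatorname{Sub}(S)=\sum_{i<j}(S_{ij})_-.$$

**Corollary 2.** *Every substitution matrix of a model in $\mathcal C_k$ satisfies*

$$\operatorname{Com}(S)\le c_k\operatorname{Sub}(S),\qquad c_k=1-\frac1{2(\lfloor k/2\rfloor+1)}-\frac1{2(\lceil k/2\rceil+1)}.$$

*The constant is sharp when $n\ge k+2$. In particular, $c_1=1/4$.*

*Proof.* Zero row sums give $\operatorname{Sub}(S)-\operatorname{Com}(S)=\frac12\operatorname{tr}S$. The claim is therefore equivalent to

$$2(1-c_k)\operatorname{Com}(S)\le c_k\operatorname{tr}S. \tag{15}$$

Since $\operatorname{Com}$ is subadditive, it suffices to check generators.

Scale $w$ so that its positive entries sum to one. Then $\operatorname{Sub}(ww^T)=1$ and $\operatorname{Com}(ww^T)=1-|w|^2/2$. If $w$ has $a$ positive and $b$ negative entries, then $|w|^2\ge1/a+1/b$, with equality when entries of the same sign are equal. Minimizing over $a+b\le k+2$ gives $c_k$, and Theorem 3 gives sharpness. ∎

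For unrestricted SCMs, by contrast, the largest possible ratio tends to one as $n$ grows.

## 5 Examples

**Example 1 (probit center).** Use the KL divergence and $F=N(0,\Sigma)$, with $\Sigma$ positive definite. Suppose that three alternatives satisfy $\Sigma_{ii}<\Sigma_{ll}<\Sigma_{jj}$. We show that, for every sufficiently large $\rho$, alternatives $i$ and $j$ are complements at some utility vector.

Let $y_a=\Sigma_{aa}$, fix a positive probability vector $q$, and set

$$u_a=-\theta y_a/2+\theta^{-1}\log q_a.$$

Let $G_\theta$ be the probability measure proportional to $e^{\theta H}dF$, and let $\rho(\theta)$ be its divergence from $F$. At this radius, Assumption 2 holds with $\lambda^\star=1/\theta$, and $Q=G_\theta$ and $d=\theta$.

The measure $e^{\theta(u_a+\varepsilon_a)}dF$ equals $q_aN(\theta\Sigma e_a,\Sigma)$. Under this normal law, the utility advantage of $a$ over any $b\ne a$ has fixed variance and mean

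$$\tfrac\theta2\operatorname{Var}(\varepsilon_a-\varepsilon_b)+O(1/\theta).$$

As $\theta\to\infty$, therefore, $a$ wins under this law with probability tending to one, and all tie terms tend to zero. Under $G_\theta$, the pair $(I,H/\theta)$ converges with second moments to $(I,y_I/2)$, where $I\sim q$. By (4) and (7),

$$\frac{S_{ij}}\theta\longrightarrow\frac{B_{ij}(q,y)}{\operatorname{Var}_q(y)}.$$

This limit is positive if $q$ puts enough weight on $l$. Finally, $\rho(\theta)=\theta\,\mathbb E_{G_\theta}H-\log\mathbb Ee^{\theta H}$ is continuous and tends to infinity, so every large radius is covered. In this example the locations in (1) are proportional to the shock variances in the limit.

**Example 2 (logit center).** Suppose that $F$ is a generalized extreme value distribution with ordinary surplus $W_0$. It is classical that $H(u,\varepsilon)-W_0(u)$ has a Gumbel law that does not depend on $u$ (McFadden, 1978; see also Robertson and Strauss, 1981).

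The value of (2) depends only on the law of $H$, because $L$ can be replaced by $\mathbb E[L\mid H]$. Hence $W=W_0+\text{constant}$ whenever $W$ is finite, and robustness changes no choice probability. In particular, an independent Gumbel center gives exactly the logit model at every radius. The departures from logit in Tables 2 and 3 of Melo, Müller and Schlotter (2023) must therefore come from the simulation and not from the model.

**Example 3 (an SCM that cannot be approximated).** Let $n=4$ and $w=(1,1,-1,-1)$, and define

$$W^\circ(u)=\max_{|t|\le1/4}\big\{(\tfrac14\mathbf 1+tw)\cdot u-8t^2\big\}.$$

This is an SCM by the result of Feng, Li and Wang quoted in the introduction. On $[-1,1]^4$, its choice probabilities are $p^\circ(u)=\frac14\mathbf 1+\frac1{16}ww^Tu$.

Suppose that $W\in\mathcal C_1$ and $\|\nabla W-p^\circ\|\le\delta$ almost everywhere on this cube. Take smooth probability densities $\zeta$, supported in the cube and approaching the uniform density, with $\int|\partial_j\zeta|\to1$ for each $j$. The matrix

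$$\bar S=\int W\,\nabla^2\zeta=-\int\nabla W\,\nabla\zeta^T$$

lies in $\mathcal K_3$ by (13). Each of its entries is within $\delta+o(1)$ of the corresponding entry of $ww^T/16$. Inequality (15) gives $6(\bar S_{01}+\bar S_{23})\le\operatorname{tr}\bar S$. Therefore $\frac34-12\delta\le\frac14+4\delta$, that is, $\delta\ge1/32$.

## 6 Final Remarks

A divergence ball allows complements, but only across a division of the alternatives into two groups, and only up to one quarter of total substitution. Both restrictions can be checked without specifying the center, the divergence or the radius. The second also holds in heterogeneous populations.

Our characterizations concern the substitution matrix at a point, and we have not characterized entire surplus functions. In particular, we leave open whether DRO-RUMs are dense among SCMs with exactly three alternatives. We have also not shown that the substitution matrices of all models in $\mathcal D_1$ lie in the closure of the set described by (1). For those models we have proved the restrictions in Theorems 2 and 3.
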